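# The disturbance of Haar random codes near the quantum Hamming bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Tan and Wright showed that a Haar random code of dimension $K\ge(\log N)^3$ in $\mathbb C^N$ approximately corrects the span of $m$ orthogonal unitary errors when $Km\ll N$. Their stated diamond-norm disturbance is $O(\sqrt{Km/N})$. We prove that the optimal expected disturbance is $\Theta(Km/N)$ for every such error set, whenever $K,m\ge2$ and $Km\le N$. No logarithmic condition is needed, which answers a question from their paper. The upper bound extends to all unital channels with Kraus operators in an arbitrary $m$-dimensional space. For non-unital channels in such a space it becomes $O(Km^2/N)$, which is optimal in the worst case. Finally, for orthogonal unitary errors with $m\to\infty$, $K/(\log N)^3\to\infty$ and $Km/N$ bounded, we determine the disturbance up to a factor $1+o(1)$. In this limit it is asymptotic to $Km/(4N)$ far below the Hamming bound, and it tends to $1-64/(9\pi^2)$ when $Km=N$.

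## 1 Introduction

Approximate quantum error-correcting codes (AQECs) can tolerate more noise than exact codes [LNCY97, CGS05, BGG24]. A natural benchmark is the quantum Hamming bound: a nondegenerate code of dimension $K$ in $\mathbb C^N$ that corrects $m$ errors has $Km\le N$.

Ma, Tan and Wright [MTW25] showed that Haar random codes approach this bound. For $m$ orthogonal unitary errors, their main theorem states that with probability $1-2N^{-(\log N)^2}$ the disturbance is at most
$$3\Big(\sqrt{Km/N}+C\sqrt{m(\log N)^3/N}\Big).$$
They ask whether the resulting condition $m\ll N/(\log N)^3$ is necessary.

We remove the logarithmic term, square the remaining term, and prove a matching lower bound. We also treat errors that are not unitary, and we compute the exact asymptotics for large codes.

The proof in [MTW25] shows that the code is *approximately nondegenerate*, meaning that the corrupted basis codewords are nearly orthonormal. Sharper concentration inequalities cannot remove the logarithm from that argument, because approximate nondegeneracy can fail even when $Km/N\to0$. We instead prove that a suitable form of nondegeneracy holds with the tiny probability $e^{-O(Km)}$. Concentration of measure then puts a typical code close to one of these rare good encodings, and we borrow its decoder.

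### 1.1 Approximate quantum error correction

Let $\mathcal E$ be a linear space of operators on $\mathbb C^N$. We write $\mathsf{Channels}(\mathcal E)$ for the channels whose Kraus operators lie in $\mathcal E$, and we assume this set is nonempty. A *code* is an isometry $V:\mathbb C^K\to\mathbb C^N$, with encoder $\mathsf{Enc}(\rho)=V\rho V^\dagger$. A *Haar random code* $\mathbf V$ consists of the first $K$ columns of a Haar random unitary.

**Definition 1.1 (Disturbance).** For a decoder $\mathsf{Dec}$ and a noise channel $\mathcal N$, put
$$\varepsilon(\mathsf{Dec},\mathcal N)=\tfrac12\|\mathsf{Dec}\circ\mathcal N\circ\mathsf{Enc}-\mathrm{id}\|_\diamond,\qquad \varepsilon^*(V)=\min_{\mathsf{Dec}}\ \sup_{\mathcal N\in\mathsf{Channels}(\mathcal E)}\varepsilon(\mathsf{Dec},\mathcal N).$$

Thus the noise may depend on both the code and the decoder.

### 1.2 Our contributions

#### 1.2.1 General error spaces

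A *unitary error set* [MTW25] is a family of unitaries with $\operatorname{tr}(E_i^\dagger E_j)=0$ for $i\ne j$. Any set of distinct Pauli matrices is an example. We call $\mathcal E$ *unitary* if such a set spans it. We give each $\mathcal N\in\mathsf{Channels}(\mathcal E)$ the weight
$$h(\mathcal N)=\begin{cases}1&\text{if $\mathcal E$ is unitary,}\\ \|\mathcal N(I)\|&\text{otherwise.}\end{cases}$$
Unital channels always have weight 1. If $\dim\mathcal E=m$, then $1\le h(\mathcal N)\le m$, since $\mathcal N$ can be written with at most $m$ Kraus operators, each a contraction.

#### 1.2.2 Main results

Below, $C$ and $c$ are positive universal constants.

**Theorem 1.2 (Upper bound).** *Let $\mathcal E$ be any $m$-dimensional space of operators on $\mathbb C^N$, let $Km\le N$, and let $t\ge0$. With probability at least $1-e^{-t}$, a Haar random code of dimension $K$ has a single decoder such that*
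$$\varepsilon(\mathsf{Dec},\mathcal N)\le C\,h(\mathcal N)\,\frac{Km+t}{N}\qquad\text{for all }\mathcal N\in\mathsf{Channels}(\mathcal E).$$

**Theorem 1.3 (Lower bound).** *Let $E_1,\dots,E_m$ be a unitary error set, let $K,m\ge2$, and let $Km\le N$. Let $\mathcal N_0$ apply a uniformly random $E_i$. For a Haar random code,*
$$\min_{\mathsf{Dec}}\varepsilon(\mathsf{Dec},\mathcal N_0)\ge c\,Km/N$$
*holds both in expectation and with probability at least $1-e^{-cK^2m}$.*

Under the hypotheses of Theorem 1.3, the two theorems give $\mathbb E\,\varepsilon^*(\mathbf V)=\Theta(Km/N)$.

For the exact asymptotics, let $\mu_\alpha$ be the Marchenko–Pastur law with mean 1 and variance $\alpha$. With $x_\pm=(1\pm\sqrt\alpha)^2$, define
$$f(\alpha)=\int\sqrt x\,d\mu_\alpha=\frac1{2\pi\alpha}\int_{x_-}^{x_+}\sqrt{\frac{(x_+-x)(x-x_-)}{x}}\,dx,\qquad\Psi(\alpha)=1-f(\alpha)^2.$$
Then $\Psi(1)=1-64/(9\pi^2)\approx0.28$. Expanding $\sqrt x$ about 1 gives $\Psi(\alpha)\sim\alpha/4$ as $\alpha\to0$.

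**Theorem 1.4 (Exact asymptotics).** *Take any sequence of unitary error sets and code dimensions with $m\to\infty$, $K/(\log N)^3\to\infty$ and $Km/N$ bounded. Then*
$$\varepsilon^*(\mathbf V)/\Psi(Km/N)\to1\quad\text{in probability.}$$

This theorem allows $Km>N$.

#### 1.2.3 Consequences of our results

**Local errors.** Encode $k$ qudits of dimension $q$ into $n$ qudits, and let $m$ count the Paulis of weight at most $w$. If $\log_qm\le n-k-\gamma n$ with $\gamma>0$, the disturbance is $O(q^{-\gamma n})$ with probability at least $1-e^{-Km}$. The corresponding bound in [MTW25] is $O(q^{-\gamma n/2})$, and it requires $K\ge(\log N)^3$.

**Correction without nondegeneracy.** Let $\mathcal E$ consist of the diagonal operators on the first factor of $\mathbb C^m\otimes\mathbb C^{N/m}$. It is spanned by the powers of the clock operator, and $\sqrt m\,|b\rangle\langle b|\otimes I$ has a unit coefficient vector in that basis. With high probability, a Haar random unit vector has an entry of squared modulus $(1+o(1))\ln N/N$.

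So if $m\ge5N/\ln N$, one of these operators typically more than doubles the length of a codeword. The code is then not $\delta$-approximately nondegenerate for any $\delta<1$. Yet for $K=2$ and $m=\Theta(N/\log N)$, its expected disturbance is $\Theta(1/\log N)$.

**The weight is necessary.** Let $\kappa\ge2$ divide $m$, with $K\ge2$ and $Km\kappa\le N$. Consider the channel that resets a $\kappa$-dimensional tensor factor and applies one of $m/\kappa$ orthogonal unitaries, chosen uniformly, to the rest. It has $m$ Kraus operators and $\|\mathcal N(I)\|=\kappa$.

Depolarizing the factor before resetting it does not change the channel. Hence any decoder for it yields a decoder for a uniform mixture of $m\kappa$ orthogonal unitaries. By Theorem 1.3, the expected disturbance is $\Omega(Km\kappa/N)$. The case $\kappa=m$ shows that $Km^2/N$ is the right worst-case order.

### 1.3 Related work

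**Haar random codes.** The closest work is [MTW25], from which we take the error model, the matrix $X$ defined below, and the polar decoder. The last display in the proof of their Gaussian lemma bounds $(m\log^3N/N)^{1/4}$ by its square, so that argument as written gives a fourth root. We compare against their stated bound and use neither version.

Klesse [Kle07] bounded the entanglement fidelity of random codes for one fixed channel. Sommers et al. [SJW+25] proposed a Marchenko–Pastur description of the spectra of corrupted Haar codes. The square-root moment of this law also occurs in the discrimination of random states [Mon07]. Theorem 1.4 requires control that is uniform over inputs and over channels chosen after the code.

**Approximate recovery.** Elimelech, Albert and Barg [EAB26a, EAB26b] develop fidelity-based guarantees for error sets, including universal Petz decoders, and test them numerically on Haar codes. For a single known channel, Picozzi [Pic26] shows that a final unitary correction removes the square-root loss between infidelity and diamond error. Section 2 obtains a similar gain with one decoder for all channels.

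**Random matrices.** Our main external tool is a matrix-weighted Poincaré inequality from Akbas and Sra's proof of the Matrix Spencer conjecture [AS26]. Lemma 3.2 adapts their small-ball theorem to rectangular matrices. The inequalities of [BBvH23] are needed only for Theorem 1.4.

### 1.4 Notation

Put $d=Km$ and $\alpha=d/N$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. Lipschitz constants refer to $\|\cdot\|_2$. A *standard* Gaussian matrix has $N$ rows and independent centered complex Gaussian entries of variance $1/N$. Unless stated otherwise, $\mathbf G$ is standard with $K$ columns.

Fix a basis of $\mathcal E$ with $\operatorname{tr}(E_i^\dagger E_j)=N\delta_{ij}$, consisting of unitaries if $\mathcal E$ is unitary. For $G$ with $N$ rows and $M$ of size $N\times N$, define
$$X(G)=\sum_iE_iG\otimes\langle i|,\qquad S(G)=X(G)^\dagger X(G),\qquad\Phi(M)_{ij}=\tfrac1N\operatorname{tr}(E_i^\dagger ME_j).$$

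For a channel $\mathcal N$ with Kraus operators $L_r=\sum_ic_{ri}E_i$, put
$$|c\rangle=\sum_{r,i}c_{ri}|i\rangle|r\rangle,\qquad W=W_{\mathcal N}=I_K\otimes|c\rangle.$$
Taking the trace of $\sum_rL_r^\dagger L_r=I$ shows that $|c\rangle$ is a unit vector. All matrices act as the identity on the register $|r\rangle$. Thus $X(G)W=\sum_rL_rG\otimes|r\rangle$, and
$$(X(G)W)^\dagger X(G')W=G^\dagger G'.\tag{1}$$
Suprema over $\mathcal N$ or $c$ range over $\mathsf{Channels}(\mathcal E)$.

## 2 Codes near a matrix of small defect are AQECs

### 2.1 The decoding channel

A contraction $U:\mathbb C^K\otimes\mathbb C^m\to\mathbb C^N$ defines the decoder
$$\mathsf{Dec}_U(\rho)=\operatorname{tr}_m(U^\dagger\rho U)+\operatorname{tr}\big((I-UU^\dagger)\rho\big)\,I/K.$$

**Lemma 2.1.** *Let $A=(UW)^\dagger X(V)W$. For every $a\in[0,1]$,*
$$\varepsilon(\mathsf{Dec}_U,\mathcal N)\le1-a^2+2\|A-aI\|.$$

*Proof.* The operators $(I\otimes\langle i|)U^\dagger L_rV$ are among the Kraus operators of the composite channel, and $A$ is their linear combination with the unit coefficient vector $\bar c$. Hence the composite channel equals $\rho\mapsto A\rho A^\dagger$ plus a completely positive map. By trace preservation, the latter map has diamond norm $\|I-A^\dagger A\|$. Both this norm and $\|A(\cdot)A^\dagger-\mathrm{id}\|_\diamond$ are at most $1-a^2+2\|A-aI\|$. ∎

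The *polar decoder* takes $U$ from the polar decomposition $X(V)=US^{1/2}$, where $S=S(V)$. Then $A=W^\dagger S^{1/2}W$. Since $W^\dagger SW=I$ by (1), we have $2(I-A)=W^\dagger(I-S^{1/2})^2W$. Therefore
$$\varepsilon(\mathsf{Dec}_U,\mathcal N)\le\|(I-S^{1/2})W\|^2.\tag{2}$$

### 2.2 Borrowing a decoder

**Definition 2.2 (Defect).** For matrices with $d$ columns, define the seminorm
$$\|A\|_{\mathcal E}=\sup_{\mathcal N}\|AW_{\mathcal N}\|/\sqrt{h(\mathcal N)}.$$
Given a projector $\Pi$ on $\mathbb C^N$, put $S_\Pi(G)=X(G)^\dagger\Pi X(G)$. The *defect* of an $N\times K$ matrix $G$ is
$$\Delta(G)=\|S_\Pi(G)-I\|_{\mathcal E}+\|\Pi^\perp X(G)\|_{\mathcal E}.$$

**Lemma 2.3.** *Suppose that $d\le N$, that $V$ is an isometry, and that $\|V-G\|\le\eta$ and $\Delta(G)\le\eta$. Then $V$ has a decoder with $\varepsilon(\mathsf{Dec},\mathcal N)\le42\eta^2h(\mathcal N)$ for all $\mathcal N\in\mathsf{Channels}(\mathcal E)$.*

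*Proof.* Write $V^\dagger G=HR^\dagger$ with $H\succeq0$ and $R$ unitary. From $\|V^\dagger G-I\|\le\eta$ we get $\|H-I\|\le\eta$ and $\|R-I\|\le2\eta$. Replace $G$ by $GR$, which leaves the defect unchanged. Now $B=V-G$ has norm at most $3\eta$, and $V^\dagger B$ is Hermitian.

Since $d\le N$, we can write $\Pi X(G)=US_\Pi(G)^{1/2}$ with $U$ an isometry. We use $\mathsf{Dec}_U$. Fix $\mathcal N$, and put $\theta=\eta\sqrt{h(\mathcal N)}$ and
$$D_1=(U-\Pi X(G))W,\qquad D_2=\Pi^\perp X(G)W,\qquad D=UW-X(V)W.$$
The inequality $|1-\sqrt x|\le|1-x|$ gives $\|D_1\|+\|D_2\|\le\theta$. By (1), $\|X(B)W\|\le3\theta$. Hence $\|D\|\le4\theta$.

Both $UW$ and $X(V)W$ are isometries, so $2I-A-A^\dagger=D^\dagger D$. The Hermitian part of $I-A$ therefore has norm at most $8\theta^2$. Using (1) again,
$$A=W^\dagger S_\Pi(G)^{1/2}W+V^\dagger B+D_1^\dagger D_2+D^\dagger X(B)W.$$
The first two terms are Hermitian, so the anti-Hermitian part has norm at most $13\theta^2$. Apply Lemma 2.1 with $a=1$. ∎

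## 3 Haar random codes are near a matrix of small defect

This section proves Theorem 1.2, so we assume $d\le N$. The matrix
$$\Omega=\mathbb E\,X(\mathbf G)X(\mathbf G)^\dagger=\frac KN\sum_iE_iE_i^\dagger$$
has trace $d$. Let $\Pi$ project onto its eigenvalues at most 1, so that $\operatorname{rank}\Pi^\perp\le d$. If $\mathcal E$ is unitary, then $\Omega=\alpha I$ and $\Pi=I$.

### 3.1 Concentration and small-ball inequalities

We use four known facts.

**(F1)** If $F$ is 1-Lipschitz, then each of the events $\pm(F(\mathbf G)-\mathbb EF)\ge s$ has probability at most $e^{-Ns^2}$. In particular, $\Pr[F\le a]\ge e^{-n}$ implies $\mathbb EF\le a+\sqrt{n/N}$.

**(F2)** For $F(\mathbf V)$, the corresponding tails are at most $e^{-Ns^2/12}$ [MM13].

**(F3)** The matrix $\mathbf V=\mathbf G(\mathbf G^\dagger\mathbf G)^{-1/2}$ is a Haar random isometry. Also $\|\mathbf V-\mathbf G\|\le\|\mathbf G^\dagger\mathbf G-I\|$, and the right side has mean $O(\sqrt{K/N})$.

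**(F4)** Conditioning a centered Gaussian vector on a convex set that is symmetric about 0 and has positive measure does not increase the mean of any convex function [Har04].

We also use the following inequality.

**Theorem 3.1 ([AS26, Lemma 2.2]).** *Let $J(x)$ be a real symmetric matrix that depends affinely on $x$ and is positive definite for some $x$. Let $\mathbb E'$ denote expectation under the probability measure proportional to $\det(J)^4\,1_{J\succ0}\,e^{-|x|^2/2}dx$. Every vector-valued polynomial $u$ satisfies*
$$\mathbb E'[u^TJ^{-1}u]-\mathbb E'[J^{-1}u]^T\,\mathbb E'[J^{-1}]^{-1}\,\mathbb E'[J^{-1}u]\le\sum_a\mathbb E'[(\partial_au)^TJ^{-1}\partial_au].$$

We need a small-ball bound whose exponent does not depend on the number of rows. The resolvent estimate in its proof follows [AS26, Proposition 2.5].

**Lemma 3.2.** *Let $Z$ be a complex matrix with $n$ columns and centered, jointly Gaussian entries. If $\mathbb EZ^\dagger Z\preceq I$ and $\mathbb EZZ^\dagger\preceq I$, then $\Pr[\|Z\|\le2]\ge e^{-8n}$.*

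*Proof.* Regard $Z$ as a real matrix with $2n$ columns. This preserves its norm and both hypotheses. Write
$$H=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}=\sum_ax_aA_a$$
with independent real unit Gaussians $x_a$. Then $\sum_aA_a^2\preceq I$, and this sum has trace at most $4n$.

Let $J=I-tH$, and put $p(t)=\mathbb E[\det(J)^41_{J\succ0}]$ and $\Gamma_t=\mathbb E'J^{-1}$. The condition $J\succ0$ means $t\|Z\|<1$, and on this set $\det J=\det(I-t^2Z^TZ)\le1$. The weight is even in $x$, so $\mathbb E'J=I$. Theorem 3.1 with $u=Jy$, for each fixed vector $y$, gives
$$I-\Gamma_t^{-1}\preceq t^2\sum_aA_a\Gamma_tA_a\preceq t^2\|\Gamma_t\|\sum_aA_a^2.\tag{3}$$

For $t<1/2$, this rules out $\|\Gamma_t\|=2$. By dominated convergence, $\Gamma_t$ is continuous and $p$ is continuously differentiable. Since $\Gamma_0=I$, we conclude that $\|\Gamma_t\|<2$ on $[0,1/2)$.

Multiplying (3) by $\Gamma_t$ and taking traces gives $\operatorname{tr}(\Gamma_t-I)\le16t^2n$. Hence
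$$(\log p)'(t)=-\frac4t\operatorname{tr}(\Gamma_t-I)\ge-64tn.$$
Integrating, $\Pr[\|Z\|\le2]\ge p(1/2)\ge e^{-8n}$. ∎

### 3.2 Small defect from conditioned Gaussian matrices

We begin with a change of density, obtained by the determinant maximization of Kiefer and Wolfowitz [KW60].

**Lemma 3.3.** *There is a density matrix $\zeta$ such that $\operatorname{tr}(F^\dagger\zeta F')$ is an inner product on $\mathcal E$ whose orthonormal bases satisfy $\sum_iF_iF_i^\dagger\preceq mI$. Moreover, $\operatorname{tr}(\zeta\mathcal N(I))\le h(\mathcal N)$ for all $\mathcal N$.*

*Proof.* The sum does not depend on the orthonormal basis. If $\mathcal E$ is unitary, take $\zeta=I/N$.

Otherwise the last assertion holds for every density matrix. Choose $\zeta$ to maximize $\det[\operatorname{tr}(E_i^\dagger\zeta E_j)]_{ij}$. The maximum is at least 1. For a unit vector $u$, the logarithmic derivative at $t=0$ along $(1-t)\zeta+tuu^\dagger$ is $\sum_i\|F_i^\dagger u\|^2-m$, and this cannot be positive. ∎

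For matrices $M$ with $N$ columns, define the norm
$$\|M\|_*=\max\Big\{\|M\|,\ \sup_{\mathcal N}\frac{\|M\mathcal N(I)^{1/2}\|_2}{\sqrt{d\,h(\mathcal N)}}\Big\}.$$
If $\mathcal E$ is not unitary and $\operatorname{rank}M\le d$, then $\|M\|_*=\|M\|$. In both cases, therefore, $\|\Pi^\perp\|_*\le1$.

**Lemma 3.4.** *For every fixed $M$, we have $\mathbb E\|MX(\mathbf G)\|_{\mathcal E}\le6\sqrt\alpha\,\|M\|_*$.*

*Proof.* Assume $\|M\|_*=1$. Let $F_i$ be an orthonormal basis of $\mathcal E$ for the inner product
$$\langle F,F'\rangle=\operatorname{tr}\big(F^\dagger(M^\dagger M/N+\alpha\zeta)F'\big).$$
Choose it to be orthogonal for the inner product of Lemma 3.3 as well. That lemma then gives $\sum_iF_iF_i^\dagger\preceq(m/\alpha)I=(N/K)I$.

Put $Z=\sum_iMF_i\mathbf G\otimes\langle i|$. Then
$$\mathbb EZ^\dagger Z=I_K\otimes\big[\tfrac1N\operatorname{tr}(F_i^\dagger M^\dagger MF_j)\big]_{ij}\preceq I,\qquad\mathbb EZZ^\dagger=\tfrac KN\sum_iMF_iF_i^\dagger M^\dagger\preceq I.$$
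Expanding the Kraus operators in the basis $F_i$ shows that
$$\|MX(\mathbf G)W\|^2\le\|Z\|^2\sum_r\langle L_r,L_r\rangle\le2\alpha\,h(\mathcal N)\|Z\|^2.$$
By Lemma 3.2, $\|MX(\mathbf G)\|_{\mathcal E}\le\sqrt{8\alpha}$ with probability at least $e^{-8d}$. This function of $\mathbf G$ is 1-Lipschitz by (1). So (F1) bounds its mean by $2\sqrt{8\alpha}$. ∎

One auxiliary matrix will be used here and in Section 5. Suppose that $\mathcal E$ is unitary, $\|M\|\le1$, and $\mathbf G$ has $k$ columns. Let $Y_M(G)$ be the matrix whose $j$th column is $\operatorname{vec}(E_j^\dagger MX(G))/\sqrt N$. Then
$$Y_M^\dagger Y_M=\Phi(MXX^\dagger M^\dagger)^T.$$
Since $\|X(G)\|_2=\sqrt m\|G\|_2$, each column is a linear function of $G$ of norm at most $\sqrt{m/N}$. It follows that
$$\|\mathbb EY_M^\dagger Y_M\|\le\frac{km}N,\qquad\|\mathbb EY_MY_M^\dagger\|\le\frac{m^2}{N^2},\qquad\|Y_M(G)\|_2\le\frac m{\sqrt N}\|G\|_2.\tag{4}$$

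**Lemma 3.5.** *The set $\mathcal B=\{G:\|X(G)^\dagger\Pi\|_*\le2\}$ is convex and invariant under right multiplication by unitaries. It satisfies $\Pr[\mathbf G\in\mathcal B]\ge e^{-16d}$.*

*Proof.* The first two properties are immediate. The matrix $\Pi X(\mathbf G)$ satisfies the hypotheses of Lemma 3.2. It has rank at most $d$, so this settles the non-unitary case.

In the unitary case, apply Lemma 3.2 to $X(\mathbf G)\oplus\alpha^{-1/2}Y_I(\mathbf G)$, which is allowed by (4). This matrix has at most $2d$ columns. When its norm is at most 2,
$$\|X^\dagger\mathcal N(I)^{1/2}\|_2^2=N\langle c|\Phi(XX^\dagger)|c\rangle\le N\|Y_I\|^2\le4d.\qquad∎$$

**Lemma 3.6.** $\Pr[\Delta(\mathbf G)\le92\sqrt\alpha]\ge e^{-17d}$.

*Proof.* Let $G,G'$ be independent copies of $\mathbf G$ conditioned on $\mathcal B$. By Markov's inequality and Lemma 3.5, it suffices to show that $\mathbb E\Delta(G)\le46\sqrt\alpha$. Fact (F4) and Lemma 3.4 give $\mathbb E\|\Pi^\perp X(G)\|_{\mathcal E}\le6\sqrt\alpha$. It remains to bound the fluctuation and the mean of $S_\Pi(G)$.

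*The fluctuation.* Put $P=(G+G')/\sqrt2$ and $Q=(G-G')/\sqrt2$. Then
$$S_\Pi(G)-S_\Pi(G')=X(P)^\dagger\Pi X(Q)+X(Q)^\dagger\Pi X(P).\tag{5}$$
We always have $\|X(P)^\dagger\Pi\|_*\le2\sqrt2$. Given $P$, the matrix $Q$ is standard Gaussian conditioned on the symmetric convex set $\{Q:P\pm Q\in\sqrt2\,\mathcal B\}$.

By (F4) and Lemma 3.4, the first term of (5) has mean seminorm at most $12\sqrt{2\alpha}$. The second term has the same law, because $G'$ and $-G'$ have the same law. Jensen's inequality gives
$$\mathbb E\|S_\Pi(G)-\mathbb ES_\Pi(G)\|_{\mathcal E}\le34\sqrt\alpha.$$

*The mean.* By unitary invariance, the columns of $G$ satisfy $\mathbb Eg_kg_l^\dagger=\delta_{kl}(I-B)/N$ for some Hermitian $B$. Fact (F4) gives $B\succeq0$. By Jensen's inequality, Lemma 3.5 and a Gaussian integral,
$$e^{-K\operatorname{tr}(B-B^2)}\le\mathbb Ee^{-N\operatorname{tr}(G^\dagger BG)}\le e^{16d}\det(I+B)^{-K}\le e^{16d-K\operatorname{tr}(B-B^2/2)}.$$
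Hence $\|B\|_2^2\le32m$.

Now $(I-\mathbb ES_\Pi(G))W=I_K\otimes|e\rangle$, where
$$e_{ri}=\tfrac1N\operatorname{tr}\big(E_i^\dagger(\Pi^\perp L_r+\Pi L_rB)\big).$$
Bessel's inequality gives
$$\|e\|^2\le\frac1N\sum_r\big(\|\Pi^\perp L_r\|_2^2+\|L_rB\|_2^2\big)\le\frac{d\,h(\mathcal N)+32m}N\le33\alpha\,h(\mathcal N).$$
Thus $\|I-\mathbb ES_\Pi(G)\|_{\mathcal E}\le6\sqrt\alpha$. The three bounds sum to $46\sqrt\alpha$. ∎

### 3.3 Proof of Theorem 1.2

Let $F$ be the operator-norm distance to the closed set $\{G:\Delta(G)\le92\sqrt\alpha\}$. It is 1-Lipschitz. Lemma 3.6 and (F1) give $\mathbb EF(\mathbf G)\le\sqrt{17\alpha}$, so (F3) gives $\mathbb EF(\mathbf V)=O(\sqrt\alpha)$.

By (F2), with probability at least $1-e^{-t}$ we have $F(\mathbf V)=O(\sqrt{(d+t)/N})$. On this event, apply Lemma 2.3 with $\eta=O(\sqrt{(d+t)/N})$. ∎

## 4 The upper bound is tight

From now on, $E_1,\dots,E_m$ is a unitary error set. Write $\mathsf F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$, and define
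$$\beta(V)=\min_\sigma\sqrt{1-\mathsf F\big(S(V)/d,\ I/K\otimes\sigma\big)},$$
where $\sigma$ ranges over states on $\mathbb C^m$.

**Lemma 4.1.** *Every decoder has $\varepsilon(\mathsf{Dec},\mathcal N_0)\ge\beta(V)^2$. The function $\beta$ is $K^{-1/2}$-Lipschitz. For every $D\succ0$,*
$$1-\beta(V)^2\le\tfrac1d\operatorname{tr}\big(S(V)D^{-1}\big)\,\big\|\tfrac1K\operatorname{tr}_KD\big\|.\tag{6}$$

*Proof.* Send half of a maximally entangled state through the encoder and $\mathcal N_0$. The joint state of output, reference and environment is
$$\psi_V=d^{-1/2}\sum_{k,i}E_iV|k\rangle\otimes|k,i\rangle.$$
Its marginal on the last two registers is $S(V)^T/d$, and decoding does not change this marginal.

After decoding, the state has fidelity at least $1-\varepsilon$ with the maximally entangled state. Its purification therefore has that fidelity with the maximally entangled state tensored with some pure state. Monotonicity of fidelity under partial trace gives the first claim.

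The second claim holds because $\sqrt{1-\mathsf F}$ is a metric that contracts under partial trace, and $\|\psi_V-\psi_{V'}\|=\|V-V'\|_2/\sqrt K$. For the third, Cauchy–Schwarz gives $\mathsf F(\rho,\rho')\le\operatorname{tr}(\rho D^{-1})\operatorname{tr}(\rho'D)$. ∎

*Proof of Theorem 1.3.* Split $V=[V_1,V_2]$ into $K_1=\lfloor K/2\rfloor$ and $K_2=K-K_1$ columns. Put $d_a=K_am$ and $Z(V)=X(V_1)^\dagger X(V_2)$. For every $\sigma$, the matrix $Z/d$ is an off-diagonal block of $S/d-I/K\otimes\sigma$. The Fuchs–van de Graaf inequality therefore gives $\beta(V)\ge\|Z(V)\|_1/d$. We bound this trace norm using two moments.

For Haar orthonormal vectors $v,v'$ and a traceless unitary $U$, one has $\mathbb E|v^\dagger Uv'|^2=N/(N^2-1)$. Summing over $i\ne j$ gives
$$\mathbb E\|Z(\mathbf V)\|_2^2\ge\frac{d_1d_2}{2N}.$$

For the fourth moment, use the QR decomposition $\mathbf G=\mathbf VR$. The entries of $R$ are independent of each other and of $\mathbf V$. Those off the diagonal are centered, and $NR_{kk}^2$ is Gamma distributed with shape $n=N-k+1\ge N/2+1$. Hölder's inequality gives
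$$\mathbb ER_{kk}\ge\frac n{\sqrt{(n+1)N}}\ge\frac1{\sqrt2}.$$
The matrix $\mathbb E[Z(\mathbf G)\mid\mathbf V]$ is $Z(\mathbf V)$ with its rows and columns scaled by these means. By Jensen's inequality, $\mathbb E\|Z(\mathbf V)\|_4^4\le16\,\mathbb E\|Z(\mathbf G)\|_4^4$.

Put $T=X(\mathbf G_1)X(\mathbf G_1)^\dagger$. Wick's formula in $\mathbf G_2$ gives
$$\mathbb E\|Z(\mathbf G)\|_4^4=\frac{d_2^2}{N^2}\,\mathbb E\operatorname{tr}T^2+\frac{K_2}{N^2}\sum_{i,j}\mathbb E|\operatorname{tr}(E_i^\dagger TE_j)|^2.$$
Here $\mathbb E\operatorname{tr}T^2=d_1+d_1^2/N\le2d_1$. Each $\operatorname{tr}(E_i^\dagger TE_j)$ has mean $d_1\delta_{ij}$. It has the form $\operatorname{tr}(\mathbf G_1^\dagger M\mathbf G_1)$ with $\|M\|\le m$, so its variance is at most $K_1m^2/N$. The sum over $i,j$ is thus at most $2md_1^2$, and $\mathbb E\|Z(\mathbf G)\|_4^4\le2d_1d_2d/N^2$.

Hölder's inequality and $d_1d_2\ge2d^2/9$ now yield
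$$\mathbb E\|Z(\mathbf V)\|_1\ge\frac{(\mathbb E\|Z(\mathbf V)\|_2^2)^{3/2}}{(\mathbb E\|Z(\mathbf V)\|_4^4)^{1/2}}\ge\frac{d_1d_2}{16\sqrt{Nd}}\ge\frac{d\sqrt\alpha}{72}.$$
So $\mathbb E\beta\ge\sqrt\alpha/72$, which proves the bound in expectation. By (F2), $\beta\ge\sqrt\alpha/144$ except with probability $e^{-cNK\alpha}=e^{-cK^2m}$. ∎

## 5 The Marchenko–Pastur law gives the exact disturbance

We work under the hypotheses of Theorem 1.4. By passing to subsequences, we may assume that $\alpha$ converges. We use repeatedly that $K/N=o(\alpha)$ and $m(\log N)^3/N=o(\alpha)$.

Fix an arbitrarily large constant $\lambda$. Call an event *likely* if it fails with probability $O(e^{-\lambda K})$. Implicit constants and $o(\cdot)$ terms may depend on $\lambda$. By (F1), an $\ell$-Lipschitz function is likely within $O(\ell\sqrt{K/N})$ of its mean.

The unit sphere of $\mathbb C^K$ has a $\xi$-net of size at most $(3/\xi)^{2K}$. For $\lambda>2\ln(3/\xi)$, a likely estimate for each fixed input therefore holds on the whole net with probability $1-o(1)$. By unitary invariance, we may take the fixed input to be $|1\rangle$. Accordingly, write $\mathbf G=[\mathbf g,\mathbf G_0]$ and $X_0=X(\mathbf G_0)$.

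### 5.1 Estimates for one input

**Theorem 5.1 ([BBvH23, Corollary 2.2, Lemma 2.5, Theorem 2.8]).** *Let $Z=Z(\mathbf G)$ be a matrix of dimensions $N^{O(1)}$ that is real-linear in $\mathbf G$, with $\|Z(G)\|_2\le\ell\|G\|_2$. Put $\sigma_1^2=\|\mathbb EZ^\dagger Z\|$, $\sigma_2^2=\|\mathbb EZZ^\dagger\|$, $\sigma=\max(\sigma_1,\sigma_2)$ and $v=\ell/\sqrt N$. Then*
$$\mathbb E\|Z\|\le\sigma_1+\sigma_2+O\big(\sqrt{\sigma v}\,(\log N)^{3/4}\big).$$
*If $Z$ is Hermitian and $\operatorname{Im}z>0$, then*
$$\|\mathbb E(z-Z)^{-1}-\mathsf G\|\le\sigma^2v^2(\operatorname{Im}z)^{-5}.$$
*Here $\mathsf G$ is the Stieltjes transform of the free model. It is the unique solution of $\mathsf G^{-1}+\mathbb E[Z\mathsf GZ]=zI$ with negative definite imaginary part [HRS07].*

Together with (F1), this gives $\mathbb E\|Z\|^2=O(\sigma^2+v^2\log^3N)$. In particular, $\mathbb E\|X(\mathbf G)\|^2=O(1)$ whenever $\mathbf G$ has at most $K$ columns. Under the coupling in (F3), it follows that
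$$\|S(\mathbf V)-S(\mathbf G)\|=o(\sqrt\alpha)\quad\text{in probability.}\tag{7}$$

**Lemma 5.2.** *If $\mathbf G$ has $k\le K$ columns and $\|M\|\le1$, then*
$$\mathbb E\|X(\mathbf G)^\dagger MX(\mathbf G)-I_k\otimes\Phi(M)\|^2=O\big(m(k+\log^3N)/N\big).$$

*Proof.* The subtracted matrix is the mean. Symmetrizing as in (5) bounds the left side by $4\,\mathbb E\|X(P)^\dagger MX(Q)\|^2$, where $P,Q$ are independent and standard. Given $P$, the parameters in Theorem 5.1 satisfy
$$\sigma_1=\|Y_{M^\dagger}(P)\|,\qquad\sigma_2^2\le\frac{km}N\|X(P)\|^2,\qquad v^2\le\frac mN\|X(P)\|^2.$$
Finally, (4) and Theorem 5.1 give $\mathbb E\|Y_{M^\dagger}(P)\|^2=O(km/N)$. ∎

The next lemma uses trace preservation to make the case $k=1$ likely.

**Lemma 5.3.** *For each fixed $0\preceq R\preceq I$, it is likely that*
$$\sup_c\big\|\big(X(\mathbf g)^\dagger RX(\mathbf g)-\Phi(R)\big)c\big\|=o(\sqrt\alpha).$$
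*The estimates are uniform in $R$.*

*Proof.* Put $M_{ij}=RE_iE_j^\dagger R$. By Lemma 5.2 and Markov's inequality, there is a set of vectors $u$, of Gaussian measure at least $1/2$, on which $\|X(u)\|=O(1)$ and
$$\|X(u)^\dagger RX(u)-\Phi(R)\|=o(\sqrt\alpha),\qquad\sum_{i,j}\|X(u)^\dagger M_{ij}X(u)-\Phi(M_{ij})\|^2=o(m^2).$$
By (F1), it is likely that $\mathbf g=u+b$ with $u$ in this set and $\|b\|=O(\sqrt{K/N})$. Replacing $u$ by $\mathbf g$ adds
$$X(\mathbf g)^\dagger RX(b)c+X(b)^\dagger RX(u)c.$$
We have $\|X(\mathbf g)\|\le\|X(u)\|+\sqrt m\|b\|=O(1)$. So by (1), the first term has norm $O(\|b\|)=o(\sqrt\alpha)$.

The second term has squared norm $b^\dagger\Theta b$, where $\Theta=\sum_{i,r}E_i^\dagger RL_ruu^\dagger L_r^\dagger RE_i$. By the choice of $u$,
$$\|\Theta\|_2^2=\sum_{i,j,r,r'}|u^\dagger L_r^\dagger M_{ij}L_{r'}u|^2\le\frac2{N^2}\sum_{i,j,r,r'}|\operatorname{tr}(L_r^\dagger M_{ij}L_{r'})|^2+o(m^2).$$
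Bessel's inequality in $j$ bounds the first term on the right by $\frac{2m}N\sum_{r,r'}\|L_{r'}L_r^\dagger\|_2^2=2m$. Thus $\|\Theta\|=o(m)$ uniformly over channels, and $b^\dagger\Theta b=o(\alpha)$. ∎

### 5.2 Proof of Theorem 1.4 when $\alpha\to0$

Lemma 5.2 and (7) give $\|S(\mathbf V)-I\|\to0$ in probability.

*Upper bound.* We have
$$\|(S(\mathbf G)-I)(|1\rangle\otimes c)\|^2=\|(S(\mathbf g)-I)c\|^2+\|X_0^\dagger X(\mathbf g)c\|^2.$$
By Lemma 5.3, the first term is likely $o(\alpha)$ for all $c$.

By (4), Theorem 5.1 and (F1), it is likely that $\|X_0\|=O(1)$ and $\|Y_I(\mathbf G_0)\|\le(1+o(1))\sqrt\alpha$. Condition on such a $\mathbf G_0$. The Gaussian matrix $X_0^\dagger X(\mathbf g)$ has $\sigma_1=\|Y_I(\mathbf G_0)\|$ and $\sigma_2,v=O(\sqrt{m/N})$. Its expected norm is therefore at most $(1+o(1))\sqrt\alpha$.

By (1), the function $g\mapsto\sup_c\|X_0^\dagger X(g)c\|$ is $O(1)$-Lipschitz. So it is likely at most $(1+o(1))\sqrt\alpha$. Passing from a $\xi$-net to all inputs costs a factor $(1-\xi)^{-1}$. Since $\xi$ is arbitrary, (7) gives
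$$\sup_{\mathcal N}\|(S(\mathbf V)-I)W\|^2\le(1+o(1))\alpha\quad\text{in probability.}$$
Now (2) and the identity $I-S^{1/2}=(I+S^{1/2})^{-1}(I-S)$ give $\varepsilon^*\le(1/4+o(1))\alpha$.

*Lower bound.* Obtain $T$ from $S(\mathbf V)$ by setting its $K$ diagonal $m\times m$ blocks to zero. Then $\operatorname{tr}_KT=0$, $\operatorname{tr}(ST)=\|T\|_2^2$, and $\|T\|\to0$ in probability.

For $S(\mathbf G)$, the corresponding squared Hilbert–Schmidt norm is $\sum_{k\ne l}\|X(\mathbf g_k)^\dagger X(\mathbf g_l)\|_2^2$. Each summand has mean $m^2/N$ and $L^2$ norm $O(m^2/N)$, and summands with disjoint indices are independent. Chebyshev's inequality and (7) give $\|T\|_2^2=(1+o(1))d\alpha$ in probability.

Take $D=I+T/2$ in (6). Since $D^{-1}\preceq I-T/2+(1/4+o(1))T^2$, we obtain $\varepsilon^*\ge(1/4-o(1))\alpha$. ∎

### 5.3 Proof of Theorem 1.4 when $\alpha$ has a positive limit

Fix $s>0$. Put $Q=s(S(\mathbf G)+s)^{-1}$ and $q=\int\frac s{x+s}\,d\mu_\alpha$. The Marchenko–Pastur equation reads $q=(1-q)(s+\alpha q)$.

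*The mean.* Apply Theorem 5.1 to the Hermitian dilation of $X(\mathbf G)$ at $z=\mathrm i\sqrt s$. Since $\mathbb EXX^\dagger=\alpha I$ and $\mathbb EX^\dagger X=I$, substitution shows that
$$\mathsf G=-\mathrm i\operatorname{diag}\big(\sqrt s\,(q^{-1}-1)I_N,\ (q/\sqrt s)I_d\big).$$
The lower right block of the resolvent is $-\mathrm iQ/\sqrt s$. Hence $\|\mathbb EQ-qI\|\to0$.

*One diagonal block.* Let $R=(X_0X_0^\dagger+s)^{-1}$. By the Schur complement formula, the first $m\times m$ diagonal block of $Q$ is
$$Q_1=\big(I+X(\mathbf g)^\dagger RX(\mathbf g)\big)^{-1}.$$

The derivative of $\Phi(R)$ with respect to $\mathbf G_0$ in direction $B$ is $-Z(B)-Z(B)^\dagger$, where $Z(B)=\Phi(RX(B)X_0^\dagger R)$. Both $R$ and $X_0^\dagger R$ have norms bounded in terms of $s$ alone. Bessel's inequality gives $\|\Phi(M)\|_2\le\sqrt{m/N}\|M\|_2$, so $Z$ has $\ell=O(m/\sqrt N)$.

For a unit vector $x$, each entry of $Z(B)x$ or $x^\dagger Z(B)$ has the form $\operatorname{tr}(MX(B))/N$ with $\|M\|_2=O(\sqrt N)$. For standard Gaussian $B$, such an entry has variance $O(m/N^2)$. Therefore $\sigma,v=O(m/N)$.

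The Maurey–Pisier inequality [Pis86] states that a smooth Lipschitz map $F$ into a finite-dimensional normed space satisfies
$$\mathbb E\|F(\mathbf G)-\mathbb EF\|\le\tfrac\pi2\,\mathbb E\|DF(\mathbf G)[\mathbf G']\|,$$
where $\mathbf G'$ is an independent copy. Put $\Lambda=\mathbb E\Phi(R)$. Together with Theorem 5.1, this gives $\mathbb E\|\Phi(R)-\Lambda\|\to0$. Since $\ell\sqrt{K/N}\to0$, it is also likely that $\|\Phi(R)-\Lambda\|=o(1)$.

Lemma 5.2 now gives $\mathbb E\|Q_1-(I+\Lambda)^{-1}\|\to0$. Comparing with $\mathbb EQ$, and using $0\preceq\Lambda\preceq I/s$, we find
$$\mathbb E\|Q_1-qI\|\to0,\qquad\|\Lambda-(q^{-1}-1)I\|\to0.$$
Finally,
$$Q_1-qI=qQ_1\big((q^{-1}-1)I-X(\mathbf g)^\dagger RX(\mathbf g)\big).$$
Lemma 5.3, applied to $sR$ conditionally on $\mathbf G_0$, shows that $\sup_c\|(Q_1-qI)c\|=o(1)$ is likely.

*Conclusion.* A $1/4$-net of inputs gives $\sup_{\mathcal N}\|W^\dagger QW-qI\|\to0$ in probability. Averaging the identically distributed diagonal blocks gives $\|\frac1K\operatorname{tr}_KQ-qI\|\to0$ in probability.

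The formula
$$\sqrt x=\frac1\pi\int_0^\infty\Big(1-\frac s{x+s}\Big)\frac{ds}{\sqrt s}$$
shows that $\sqrt x$ is a uniform limit, on any bounded interval, of finite linear combinations of $1$ and the functions $s/(x+s)$. Since $\|S(\mathbf G)\|$ is bounded in probability, (7) yields
$$\sup_{\mathcal N}\|W^\dagger S(\mathbf V)^{1/2}W-f(\alpha)I\|\to0,\qquad\big\|\tfrac1K\operatorname{tr}_KS(\mathbf V)^{1/2}-f(\alpha)I\big\|\to0$$
in probability.

The first limit and Lemma 2.1 show that the polar decoder has disturbance at most $\Psi(\alpha)+o(1)$. The second limit and (6), with $D=S(\mathbf V)^{1/2}+\xi I$ and $\xi\downarrow0$, give $\varepsilon^*\ge\Psi(\alpha)-o(1)$. Since $\Psi(\alpha)$ has a positive limit, the theorem follows. ∎
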